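# Adapting to the Loss Range in Convex and Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms are usually analysed under the convention that all losses lie in a known interval. This convention hides a hyperparameter, the loss range, which the learner cannot simply measure because it only sees the losses of the actions it plays. The hyperparameter can be removed for multi-armed and linear bandits, but the existing algorithms with $\sqrt T$ regret for adversarial bandit convex optimization all require it. We remove it by a black-box reduction. Any algorithm with a high-probability regret bound for a known range becomes scale-free at the cost of a factor $O(\ln^3(dT))$ in dimension $d$. The reduction tests its guess of the range with copies of the algorithm that act on shrunken images of the domain. We then show that no such reduction exists for general loss classes, and we determine the worst case up to logarithmic factors: regret $c\sqrt T$ with a known range always yields regret $(cT)^{2/3}$ with an unknown range, and there are classes for which this is optimal.

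## 1 Introduction

We study *adversarial bandit* problems. In each of $T$ rounds a learner picks an action $x_t$, incurs the loss $f_t(x_t)$, and observes only this number. Its *regret* is the amount by which its total loss exceeds that of the best fixed action. The problem is specified by a class of functions to which the losses belong. Our main example is *bandit convex optimization* (BCO), where this class consists of the convex functions on a convex body in $\mathbb R^d$ (Kleinberg, 2004; Flaxman et al., 2005).

A long line of work has shown that BCO admits regret

$$L\cdot \operatorname{poly}(d,\ln T)\,\sqrt T,\qquad\text{where } L=\max_{t\le T}\,\sup_x|f_t(x)|, \tag{1}$$

with steadily improving dependence on $d$ (Bubeck and Eldan, 2016; Bubeck et al., 2017; Lattimore, 2020; Fokkema et al., 2024; Bakhtiari et al., 2026). These results are stated for losses in a fixed interval, so the user has to supply the *range* $L$. A guess that is too large inflates the bound proportionally. A guess that is too small voids it.

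With full information the learner sees when its guess has been exceeded. With bandit feedback it need not. A learner that has settled on the point $0\in[0,1]$ receives the same feedback from $x\mapsto x$ as from $x\mapsto -Mx$, however large $M$ is. Doubling the guess after each large observation therefore does not restore the hypothesis of (1).

For multi-armed and linear bandits this difficulty can be avoided by passing unbiased estimates of the entire loss function to a scale-free full-information algorithm (Hadiji and Stoltz, 2023). Such estimates are not available for general convex functions. To our knowledge, it has remained open whether (1) can be achieved without knowing $L$, and whether an unknown range can change the minimax rate of a structured bandit problem at all.

**Main Contributions.** We answer both questions. First, we give a reduction that turns any BCO algorithm with a high-probability guarantee for a known range into a *scale-free* algorithm, meaning one whose actions do not change when all losses are multiplied by a positive constant (Theorem 5). The overhead is $O(\ln^3(dT))$, so the polynomial dependence on $d$ is preserved.

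The reduction runs one copy of the algorithm at the guessed range, together with logarithmically many *auditors*. Each auditor acts on a shrunken image of the domain around the first copy's action. By convexity, a sufficiently shrunken auditor faces losses within the guessed range even when the guess is wrong, and it visibly outperforms the first copy whenever that copy has large regret.

Second, we treat arbitrary loss classes. If regret $\tilde O(c\sqrt n)$ is achievable with high probability at every horizon $n$ when the range is known, then a different reduction achieves $\tilde O(L(cT)^{2/3})$ when it is not (Theorem 7). We construct classes for which no algorithm does better (Theorem 8). The price of an unknown range is thus polylogarithmic for convex losses and $T^{1/6}$, up to logarithms, in the worst case.

**Related Work.** Scale-free methods for full information were developed by Cesa-Bianchi et al. (2007), de Rooij et al. (2014) and Orabona and Pál (2018). The work closest to ours concerns $K$-armed bandits. Hadiji and Stoltz (2023) obtain regret $O(L\sqrt{KT\ln K})$ without knowing $L$, by an argument that also applies to linear losses. They show that adaptation has a price for distribution-dependent bounds, whereas our lower bound is for the minimax regret. Putta and Agrawal (2022) give data-dependent bounds. Chen and Zhang (2024) attain $O(L\sqrt{KT})$ and also treat Markov decision processes.

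Choosing a range is a model selection problem, but general bandit model selection (Agarwal et al., 2017; Pacchiano et al., 2020) pays quadratically in the ratio between the true range and the initial guess.

We use several existing ideas. Comparing the cumulative losses of base learners to detect misspecification is the principle of regret balancing (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2022). Restarting when the regret is negative appears in Hazan and Li (2016) and Bubeck et al. (2017). Mixing a small multiple of one learner's action into another's is familiar from online boosting (Beygelzimer et al., 2015). From Mhammedi et al. (2019) we take two devices that avoid dependence on an initial guess: writing off the rounds before a polynomial increase in scale, and keeping only a moving window of scales active.

**Outline.** Section 2 treats convex losses. Section 3 gives the upper and lower bounds for general classes, and Section 4 lists questions that remain. Proofs are in the appendices.

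**Problem Setting and Notation.** Let $\mathcal X$ be a set of actions. Let $\mathcal F$ be a nonempty class of bounded measurable functions on $\mathcal X$ that is closed under $f\mapsto af+b$ for $a\ge0$ and $b\in\mathbb R$. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$, where $T\ge2$. The learner knows $\mathcal X$, $\mathcal F$ and $T$. In round $t$ it plays a possibly random $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)$. Its regret with respect to $u\in\mathcal X$ is

$$\operatorname{Reg}_T^u=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

The best comparator is not random, so it suffices to bound $\operatorname{Reg}_T^u$ for each fixed $u$. We define $L$ as in (1) and assume $L>0$.

For $R\ge 0$ and $\delta\in(0,1]$, an algorithm is **$(n,R,\delta)$-good** if $\Pr(\operatorname{Reg}_n^u>R)\le\delta$ for every $u$ and every sequence of $n$ functions in $\mathcal F$ with values in $[-1,1]$. The letter $C$ denotes universal constants.

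## 2 An Adaptive Method for Bandit Convex Optimization

We first make an arbitrary good algorithm ALG tolerate a small amount of incorrect feedback. This step applies to any class $\mathcal F$. We then combine copies of the resulting algorithm to handle convex losses of unknown range.

### 2.1 Tolerating Incorrect Feedback

The algorithm ALG+D (for *dithering*) plays the actions of ALG. When it receives feedback $y$, it passes $(y+W)/3$ on to ALG, where $W$ is a fresh uniform variable on $[-1,1]$.

**Lemma 1.** *Let ALG be $(n,R,\delta)$-good and $m\le n$. Fix $u\in\mathcal X$ and $g_1,\dots,g_m\in\mathcal F$ with values in $[-1,1]$. Fix measurable functions $\phi_s$ and numbers $\epsilon_s\in[0,1]$ such that $|\phi_s-g_s|\le\epsilon_s$ everywhere. If ALG+D plays $v_s$ in its $s$-th round and receives $\phi_s(v_s)$, then*

$$\Pr\Big(\exists\, l\le m:\ \sum_{s=1}^l\big(g_s(v_s)-g_s(u)\big)>3R\Big)\le n\delta\prod_{s=1}^m(1+\epsilon_s).$$

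In particular, a round with $g_s=0$ and arbitrary feedback in $[-1,1]$ only doubles the bound on the failure probability.

### 2.2 Range Adaptivity Through Auditing

For the rest of this section, $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\mathcal F$ is the class of bounded convex functions on $\mathcal X$. Given a $(T,R,\delta)$-good algorithm ALG, we set

$$\lambda=\sqrt{2T\ln(2/\delta)},\qquad J=\lceil\log_2(5d\sqrt T)\rceil,\qquad Q=6(R+\lambda),\qquad \tau=10(J+1)Q.$$

We assume $\lambda\le T/2$, since otherwise every algorithm has regret at most $2LT\le4L\lambda$.

Algorithm 1 works in epochs, each with its own guess $B$ of the range. Copy $0$ is the *leader*, and copies $1,\dots,J$ are the *auditors*. Each copy holds a pending action, which changes only when that copy receives feedback.

> **Algorithm 1: Auditing.**
>
> Set $B=0$ and start an epoch. Starting an epoch means creating fresh independent copies $0,\dots,J$ of ALG+D and setting $S_0=\dots=S_J=0$. In round $t$:
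>
> 1. Let $v_{t,j}$ be the pending action of copy $j$, and let $z_t=v_{t,0}$.
> 2. With probability $\lambda/T$, set $I_t=*$ and play a uniformly random point of $\mathcal X$ (a *probe*). Otherwise draw $I_t=j$ uniformly from $\{0,\dots,J\}$ and play
> $$x_t=(1-2^{-j})z_t+2^{-j}v_{t,j}.$$
> 3. If $|y_t|>B$ (an *overflow*), set $B\leftarrow\max\{2B,|y_t|\}$ and start a new epoch.
> 4. If there was no overflow and $I_t=j\ne*$, give feedback $y_t/(2B)$ to copy $j$, with $0/0=0$, and add $y_t$ to $S_j$. If now $\max_i|S_i-S_0|>\tau B$ (an *alarm*), set $B\leftarrow2B$ and start a new epoch.

Fix a comparator $u$ and an epoch. Let $E_j$ be the set of rounds of the epoch that have $I_t=j$ and no overflow, and write

$$S_j=\sum_{t\in E_j}y_t,\qquad U_j=\sum_{t\in E_j}f_t(u),\qquad r_j=S_j-U_j.$$

To see the purpose of the auditors, suppose that $|f_t(z_t)|\le B$ and $2^jB\ge L$. By convexity, the loss faced by auditor $j$ is at most $2B$ everywhere. It may be very negative in places, but truncation from below preserves convexity. The guarantee of ALG therefore applies to this auditor, even if it fails for the leader. Moreover, by always choosing $u$ the auditor would gain at least a fraction $2^{-j}$ of the leader's regret. Rounds with $|f_t(z_t)|>B$ are few, because the leader would soon overflow, and Lemma 1 takes care of them. This leads to part (ii) of the next lemma.

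**Lemma 2.** *Condition on the history at the start of an epoch with $B>0$. With probability at least $1-6JT^2\delta$, all of the following hold at the end of the epoch:*

*(i) $|U_j-U_0|\le L\lambda$ for every $j$;*

*(ii) $S_j-S_0\le-2^{-j}r_0+BQ$ for every $j\in\{1,\dots,J\}$ with $2^jB\ge L$;*

*(iii) $r_0\le BQ$ if $B\ge L$.*

An alarm does not prove that $B$ is too small, because in an adversarial problem a copy can do much better than every fixed action. The guess may therefore overshoot $L$. A false alarm, however, shows that the regret in its epoch was negative enough to pay for the next epoch.

**Lemma 3.** *Suppose that (i)–(iii) hold for an epoch, and let $r=\sum_{j=0}^Jr_j$.*

*(a) If $2^{-J}L\le B<L$, then $r\le31(J+1)^2LQ$.*

*(b) If $B\ge L$, then $r\le3(J+1)BQ$. If the epoch also ends with an alarm, then $r\le-6(J+1)BQ$.*

There remain the epochs with $B<2^{-J}L$, of which there can be as many as $T$. In these epochs the learner's own losses are negligible, so regret can only accumulate if the comparator has substantially negative losses. The probes detect this.

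**Lemma 4.** *Let $f\in\mathcal F$ and $\theta>0$, and suppose that $f(u)\le-4d\theta$ for some $u\in\mathcal X$. If $X$ is uniform on $\mathcal X$, then $\Pr(|f(X)|>\theta)\ge1/2$.*

Adding up the three kinds of epochs gives our main result.

**Theorem 5.** *Let ALG be $(T,R,\delta)$-good. Then Algorithm 1 is scale-free. For every sequence of bounded convex losses and every $u\in\mathcal X$, it guarantees with probability at least $1-7JT^3\delta$ that*

$$\operatorname{Reg}_T^u\le186\,(J+1)^3\,L\,\Big(R+\sqrt{2T\ln(2/\delta)}\Big).$$

Neither the algorithm nor the bound involves an initial guess of the range or the size of the first nonzero observation. Each round updates at most one copy of ALG.

Fokkema et al. (2024) give, for every convex body and every $\delta$, a $(T,R,\delta)$-good algorithm with $R=d^{3.5}\sqrt T\operatorname{polylog}(T,d,1/\delta)$. Applying Theorem 5 with $\delta=\delta_0/(7JT^3)$ gives the following.

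**Corollary 6.** *For every convex body and every $\delta_0\in(0,1)$, there is a scale-free BCO algorithm whose regret is at most $L\,d^{3.5}\sqrt T\operatorname{polylog}(T,d,1/\delta_0)$ with probability at least $1-\delta_0$.*

The exponent of $d$ is inherited from ALG. Any improvement, such as the exponent $3/2$ of Bakhtiari et al. (2026), carries over provided that it holds in high-probability form.

**Remark (Offsets and noise).** By playing a fixed action in round 1 and subtracting $y_1$ from all later observations, we may replace $L$ by $\sup_{t,x}f_t(x)-\inf_{t,x}f_t(x)$. If the learner observes $f_t(x_t)+\xi_t$ for a noise sequence drawn in advance, we may condition on the noise and absorb it into $f_t$, which leaves the regret unchanged. Theorem 5 then holds with $L+\max_t|\xi_t|$ in place of $L$. In particular, it covers Gaussian noise of unknown variance.

## 3 The Price of Adaptivity for General Loss Classes

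The auditors rely on being able to play convex combinations of actions. We now return to an arbitrary class $\mathcal F$, where this is not possible.

### 3.1 A Reduction with a Moving Window of Scales

Let ALG be $(n,R,n^{-2})$-good for some $n\le T$. Set $m=\lfloor\log_2T\rfloor+1$ and $p=n/T$. We assume $(m+1)p\le1$, since Theorem 7 below is trivial otherwise.

**Copies.** Conceptually, we run a copy of ALG+D for every $i\in\mathbb Z$, restarting it after every $n$ updates. Each such block of updates uses a fresh random seed, and all copies share the same sequence of seeds. When copy $i$ is updated with an observation $y$, it receives the feedback $\psi(2^{-i}y)$, where $\psi(w)=w\,\mathbf 1\{1/T<|w|\le1\}$.

**Slots.** Let $B_t=\max_{s\le t}|y_s|$ and $B_0=0$. In round $t$, copy $i$ is

- *retired* if $2^i<B_{t-1}$,
- *active* if $B_{t-1}\le2^i\le TB_{t-1}$,
- *dormant* if $2^i>TB_{t-1}$.

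There are at most $m$ active copies, with consecutive indices. Active copy $i$ occupies slot $i\bmod m$. The dormant copies share slot $m$. They have been updated in the same rounds and have only received zeros, so they are in the same state and are stored once. Each slot proposes the pending action of its occupants. An empty slot proposes an arbitrary fixed action.

**Predictions.** In round $t$, at most one slot is *trained*, each with probability $p$. If slot $l$ is trained, we play its proposal and update its occupants. If no slot is trained, we play the proposal of a slot drawn from a distribution $q_t$ and update no copy.

To obtain $q_t$, we run a scale-free experts algorithm on the estimates $\hat\ell_t(l)=y_t\mathbf 1\{l\text{ is trained}\}/p$. It has one expert for each pair $(s,l)$ with $0\le s\le T$ and $0\le l<m$. This expert selects slot $m$ up to round $s$ and slot $l$ afterwards.

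**Theorem 7.** *For every class $\mathcal F$, every loss sequence and every $u$, this algorithm guarantees, without knowing $L$, that*

$$\mathbb E\operatorname{Reg}_T^u\le CL\Big(n\ln T+\frac Tn\big(R+\sqrt n\ln T\big)\Big).$$

If $R=O(c\sqrt{n\ln T})$ with $1\le c\le\sqrt T$, then the choice $n=\lceil(cT)^{2/3}\rceil$ gives expected regret $O(L(cT)^{2/3}\ln T)$. The algorithm separates exploration from exploitation, which may look wasteful. In general this loss cannot be avoided.

### 3.2 A Matching Lower Bound

Given $T$ and $1\le c\le\sqrt T$, let $k=(T/c^2)^{1/3}$ and $N=\lceil c^2k^2\rceil$. The actions are a default action $0$ and a pair of actions $a,a'$ for each $a\in\{1,\dots,N\}$. The class $\mathcal F$ consists of all functions of the form

$$f(0)=b,\qquad f(a)=b+w-2w_a,\qquad f(a')=b+w+kw_a, \tag{2}$$

where $b\in\mathbb R$, $w_a\ge0$ and $\sum_aw_a\le w$. It is a convex cone that contains the constants.

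**Theorem 8.** *The class (2) has the following two properties.*

*(a) For every $n$ and $\delta$, there is an $(n,\,Cc\sqrt{n\ln(T/\delta)},\,\delta)$-good algorithm.*

*(b) For every algorithm that is not given $L$, there are a constant loss sequence and a comparator $u$ with $\mathbb E\operatorname{Reg}_T^u\ge L(cT)^{2/3}/4$.*

If action $a$ beats the default, then its partner $a'$ signals this with a loss that is amplified by a factor of order $k$. A learner who knows the range benefits in two ways. When $w$ is small, searching for the signal is cheap. When $w$ is large, the signal would violate the range, so there is nothing to search for. A learner who does not know the range cannot draw the second conclusion.

For $c=1$, the minimax regret per unit of range is $\tilde O(\sqrt T)$ when the range is known and $\tilde\Theta(T^{2/3})$ when it is not.

## 4 Conclusion

Knowledge of the loss range is worth at most a polylogarithmic factor in bandit convex optimization, while for general loss classes it can separate the rates $\sqrt T$ and $T^{2/3}$. Normalizing losses to $[0,1]$ is therefore a real assumption in structured bandits: it carries information about actions that the learner has never tried.

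Our reductions need a high-probability guarantee from the base algorithm, and we do not know whether a bound in expectation suffices. Theorem 5 does not cover adaptive adversaries, or noise whose distribution depends on the action. It would also be interesting to replace $L\sqrt T$ by $(\sum_t\sup_x f_t(x)^2)^{1/2}$ for convex losses.

## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** Fix $l\le m$. We compare two experiments of $l$ rounds.

- In the first, ALG receives $(\phi_s(v_s)+W_s)/3$, with $W_s$ uniform on $[-1,1]$.
- In the second, ALG receives $(g_s(v_s)+W_s')/3$, with $W_s'$ uniform on $[-1-\epsilon_s,1+\epsilon_s]$.

In both experiments, $v_s$ is the same function of the internal randomness of ALG and of its earlier feedback. Given these, the feedback in round $s$ is uniform on an interval. The first interval is contained in the second, and the ratio of their lengths is $1+\epsilon_s$. Hence every event determined by $v_1,\dots,v_l$ is at most $\prod_{s\le l}(1+\epsilon_s)$ times as likely in the first experiment as in the second.

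In the second experiment, condition on $W_1',\dots,W_l'$. The functions $(g_s+W_s')/3$ are then fixed members of $\mathcal F$ with values in $[-1,1]$. Append $n-l$ zero functions. The regret on the resulting sequence is $\frac13\sum_{s\le l}(g_s(v_s)-g_s(u))$, and it exceeds $R$ with probability at most $\delta$. A union bound over $l$ completes the proof. ∎

**Proof of Lemma 2.** Let the epoch start in round $s$. Consider a virtual run that continues this epoch until round $T$, ignores overflows and alarms, and clips the feedback $y_t/(2B)$ to $[-1,1]$. It plays the same actions as the real run throughout the epoch. The rounds of the epoch without overflow form an initial segment of the virtual run. All events below concern the virtual run and hold for all initial segments simultaneously.

*Step 1: concentration.* Let $a_t$ be $f_t(z_t)$ clipped to $[-B,B]$. The point $z_t$ is determined before $I_t$ is drawn, and $\Pr(I_t=j)=\Pr(I_t=0)$. For $j\ge1$, the sequences

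$$(\mathbf 1\{I_t=j\}-\mathbf 1\{I_t=0\})f_t(u)\qquad\text{and}\qquad(\mathbf 1\{I_t=j\}-\mathbf 1\{I_t=0\})a_t$$

are therefore martingale differences, bounded by $L$ and $B$ respectively. Note that $a_t=y_t$ on $E_0$ and that $2e^{-\lambda^2/(2T)}=\delta$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-2\delta$,

$$|U_j-U_0|\le L\lambda\qquad\text{and}\qquad\sum_{t\in E_j}a_t\le S_0+B\lambda. \tag{3}$$

This gives (i).

*Step 2: few rounds are corrupted.* Fix $j\ge1$ with $2^jB\ge L$ and put $\beta=2^{-j}$, so that $\beta L\le B$. Let $t_0$ be the first round $t\ge s$ with $I_t=0$ and $|f_t(z_t)|>B$, or $T+1$ if there is none. All rounds in $E_j$ precede $t_0$. Define

$$\mathcal C=\{t:\ s\le t<t_0,\ I_t=j,\ |f_t(z_t)|>B\}.$$

Consider the successive rounds with $|f_t(z_t)|>B$ and $I_t\in\{0,j\}$. Each of them has $I_t=0$ with conditional probability $1/2$, so $\Pr(|\mathcal C|\ge i)\le2^{-i}$. As $|\mathcal C|\le T$, it follows that $\mathbb E\,2^{|\mathcal C|}\le T+1$. The assumption $\lambda\le T/2$ gives $\lambda=2T\ln(2/\delta)/\lambda\ge4\ln(2/\delta)$. Therefore $\Pr(|\mathcal C|>\lambda)\le2^{-\lambda}\le\delta$.

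*Step 3: the auditor's regret.* Condition on all the $I_t$ and on the leader's randomness. This fixes the points $z_t$, the time $t_0$ and the set $\mathcal C$, and it does not affect the randomness of auditor $j$. For each round $t<t_0$ with $I_t=j$, let $g_t=0$ if $t\in\mathcal C$, and otherwise let

$$g_t(v)=\max\Big\{\frac{f_t((1-\beta)z_t+\beta v)}{2B},\,-1\Big\}.$$

In the latter case $g_t$ is convex, and $g_t\le1$ because $f_t((1-\beta)z_t+\beta v)\le B+\beta L\le2B$. So $g_t$ is exactly the auditor's clipped feedback function. Since $(1-\beta)a_t+\beta f_t(u)\ge-2B$, convexity also gives

$$2B\,g_t(u)\le(1-\beta)a_t+\beta f_t(u)\qquad\text{for }t\notin\mathcal C. \tag{4}$$

Apply Lemma 1 with $\epsilon_t=\mathbf 1\{t\in\mathcal C\}$ and remove the conditioning. Except with probability $T\delta\,\mathbb E2^{|\mathcal C|}\le T(T+1)\delta$, we have

$$\sum_{t\in E_j}\big(g_t(v_{t,j})-g_t(u)\big)\le3R.$$

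For $t\in E_j\setminus\mathcal C$ we have $y_t=2Bg_t(v_{t,j})$. For $t\in E_j\cap\mathcal C$ we have $y_t-(1-\beta)a_t-\beta f_t(u)\le3B$. Using (4), and then (3) and $|\mathcal C|\le\lambda$, we obtain

$$\begin{aligned}S_j&\le(1-\beta)\sum_{t\in E_j}a_t+\beta U_j+6BR+3B|\mathcal C|\\&\le(1-\beta)S_0+\beta U_0+6BR+5B\lambda\\&\le S_0-\beta r_0+BQ.\end{aligned}$$

This is (ii).

*Step 4: the leader's regret.* If $B\ge L$, condition on the $I_t$ and apply Lemma 1 to the leader with $g_t=\phi_t=f_t/(2B)$. Except with probability $T\delta$, this gives $r_0\le6BR\le BQ$, which is (iii).

The total failure probability is at most $J(3+T(T+1))\delta+T\delta\le6JT^2\delta$. ∎

**Proof of Lemma 3.** There is no alarm before the last update of the epoch, and one update changes one $S_j$ by at most $B$. Hence $|S_j-S_0|\le(\tau+1)B$ for all $j$. By (i), we also have

$$|(r_j-r_0)-(S_j-S_0)|\le L\lambda. \tag{5}$$

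(a) Let $j$ be the smallest integer with $2^jB\ge L$. Then $1\le j\le J$ and $2^jB<2L$. By (ii),

$$r_0\le2^j(S_0-S_j+BQ)\le2L(\tau+1+Q).$$

By (5), every $i$ satisfies

$$r_i\le r_0+(\tau+1)L+L\lambda\le L(3\tau+2Q+3+\lambda)\le L(3\tau+3Q)\le31(J+1)LQ,$$

where we used $\lambda\ge1$ and $J\ge3$. Summing over $i$ proves (a).

(b) Here (ii) holds for all $j\ge1$, and $L\lambda\le BQ$. By (iii), $r_0\le BQ$. By (ii) and (5),

$$r_j\le(1-2^{-j})r_0+BQ+L\lambda\le3BQ.$$

This proves the first claim. If there is an alarm, then (5) gives $|r_j-r_0|>(\tau-Q)B$ for some $j$. One of $r_j$ and $r_0$ is then at most $3BQ-(\tau-Q)B$, and so

$$r\le3(J+1)BQ-(\tau-Q)B\le-6(J+1)BQ.\qquad∎$$

**Proof of Lemma 4.** Let $A=\{x\in\mathcal X:f(x)\le\theta\}$ and $\alpha=1/(2d)$. For $x\in A$, convexity gives

$$f((1-\alpha)x+\alpha u)\le(1-\alpha)\theta-2\theta<-\theta.$$

The subset $\{f<-\theta\}$ of $A$ therefore has volume at least $(1-\alpha)^d\operatorname{vol}(A)\ge\operatorname{vol}(A)/2$. Its complement in $A$ is $\{|f|\le\theta\}$, which has volume at most $\operatorname{vol}(A)/2\le\operatorname{vol}(\mathcal X)/2$. ∎

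**Proof of Theorem 5.** Multiplying the losses by a positive constant multiplies $y_t$, $B$ and the $S_j$ by that constant. It changes neither the feedback to the copies nor the outcome of any test, so the algorithm is scale-free.

There are at most $T$ epochs. With probability at least $1-6JT^3\delta$, the conclusions of Lemma 2 hold in all of those with $B>0$. Put $\theta=2^{-J}L$. We split the rounds into four groups, and use that the regret in any single round is at most $2L$.

*Epochs with $B<\theta$.* Let $t^*$ be the first round with $|y_t|>\theta$, or $T+1$ if there is none. After round $t^*$ we have $B>\theta$, so every round in this group satisfies $t\le t^*$.

Call round $t$ *deep* if $f_t(u)\le-4d\theta$. The set of deep rounds is not random. By Lemma 4, each deep round has $|y_t|>\theta$ with conditional probability at least $\lambda/(2T)$. The probability that more than $\lambda$ deep rounds precede $t^*$ is thus at most $e^{-\lambda^2/(2T)}=\delta/2$.

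A round $t<t^*$ that is not deep has regret at most $5d\theta\le L/\sqrt T$. Counting the deep rounds, the other rounds before $t^*$, and round $t^*$ itself, this group contributes at most $2L\lambda+L\sqrt T+2L\le5L\lambda$.

*Remaining probes and overflows.* By Hoeffding's inequality, there are at most $2\lambda$ probes, except with probability $e^{-2\lambda^2/T}\le\delta/2$. The guess at least doubles from one epoch to the next, so at most $J$ epochs have $\theta\le B<L$. Each of them has at most one overflow, and epochs with $B\ge L$ have none. This group contributes at most $4L\lambda+2JL$.

*Remaining rounds of epochs with $\theta\le B<L$.* By Lemma 3(a), these contribute at most $31J(J+1)^2LQ$.

*Remaining rounds of epochs with $B\ge L$.* The first such epoch has $B\le2L$. If it is the only one, it contributes at most $6(J+1)LQ$ by Lemma 3(b). Otherwise all of these epochs except the last end with an alarm, and their contributions are negative. If the penultimate epoch has guess $B$, then the last has guess $2B$. Together these two contribute at most

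$$-6(J+1)BQ+3(J+1)\cdot2BQ=0.$$

Adding the four groups, with probability at least $1-6JT^3\delta-\delta\ge1-7JT^3\delta$ we have

$$\operatorname{Reg}_T^u\le9L\lambda+2JL+31J(J+1)^2LQ+6(J+1)LQ\le31(J+1)^3LQ.$$

Substituting $Q=6(R+\lambda)$ completes the proof. ∎

## Appendix B. Proofs of Section 3

**Proof of Theorem 7.** We use the following result of Orabona and Pál (2018). For $K\ge2$ experts, there is a deterministic algorithm whose regret on any real loss vectors $\hat\ell_1,\dots,\hat\ell_T$ is at most $C(\ln K\sum_t\|\hat\ell_t\|_\infty^2)^{1/2}$. Here $K=(T+1)m$.

Let $\mathbb E_t$ denote expectation given the seeds of the copies and the history before round $t$. Let $\ell_t(l)$ be the value of $f_t$ at the proposal of slot $l$. Then

$$\mathbb E_t\hat\ell_t=\ell_t,\qquad\mathbb E_t\|\hat\ell_t\|_\infty^2\le\frac{(m+1)L^2}{p},\qquad\mathbb E_tf_t(x_t)\le\langle q_t,\ell_t\rangle+2L(m+1)p.$$

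Let $i^*=\lceil\log_2L\rceil$. Copy $i^*$ is never retired, and once it is active it stays active. Its slot $l_t$ is determined before round $t$, and the sequence $(l_t)$ always coincides with the choices of one of the experts. Taking expectations in the experts bound and using Jensen's inequality gives

$$\mathbb E\sum_{t=1}^T\big(f_t(x_t)-\ell_t(l_t)\big)\le2L(m+1)n+CLT\sqrt{\frac{(m+1)\ln K}{n}}. \tag{6}$$

Let $\chi_t$ indicate that slot $l_t$ is trained. Since $\mathbb E_t\chi_t=p$, the $\chi_t$ are independent Bernoulli variables and are independent of the seeds. Condition on them. In each of its blocks, copy $i^*$ then faces fixed functions $g_t=2^{-i^*}f_t$ with values in $[-1,1]$. Its feedback functions $\psi\circ g_t$ are within $1/T$ of $g_t$.

Since $2^{i^*}\le2L$, Lemma 1 shows that the regret of this copy on the losses $f_t$ of one block exceeds $6LR$ with probability at most $n\cdot n^{-2}(1+1/T)^n\le e/n$. This regret never exceeds $2Ln$, so its expectation is at most $6L(R+1)$. The number of blocks is at most $1+\sum_t\chi_t/n$, which has expectation $2$. Therefore

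$$\mathbb E\sum_{t=1}^T\big(\ell_t(l_t)-f_t(u)\big)=\frac1p\,\mathbb E\sum_{t=1}^T\chi_t\big(\ell_t(l_t)-f_t(u)\big)\le\frac{12L(R+1)T}{n}. \tag{7}$$

Add (6) and (7), and note that $m+1$ and $\ln K$ are both $O(\ln T)$. ∎

**Proof of Theorem 8.** We will use that $c^2k^2=T/k=(cT)^{2/3}$, that $1\le k\le N\le2c^2k^2$, and that $N\le T$.

*Part (a).* We rely on the following case of Theorem 2.1 of Foster et al. (2022). Let $\mathcal X$ be finite, and let $\mathcal G$ be a convex set of functions from $\mathcal X$ to $[0,1]$. Suppose that an adversary chooses $g_t\in\mathcal G$ and that the learner observes a Bernoulli variable with mean $g_t(x_t)$. For $\eta>0$, define

$$\operatorname{dec}_\eta=\sup_{\bar g\in\mathcal G}\ \inf_{\pi}\ \sup_{g\in\mathcal G}\ \mathbb E_{x\sim\pi}\Big[g(x)-\min g-\eta\,D_H^2\big(\operatorname{Ber}(g(x)),\operatorname{Ber}(\bar g(x))\big)\Big],$$

where $\pi$ ranges over distributions on $\mathcal X$ and $D_H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. Then there is an algorithm whose sampling distributions $\pi_t$ satisfy, with probability at least $1-\delta$ and for all $u$,

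$$\sum_{t=1}^n\big(\mathbb E_{\pi_t}g_t-g_t(u)\big)\le n\operatorname{dec}_\eta+C\eta\ln(|\mathcal X|/\delta).$$

We take $\mathcal G=\{(1+f)/2:f\in\mathcal F,\ |f|\le1\}$. The learner can generate the Bernoulli observation from $y_t$. It suffices to prove that $\operatorname{dec}_\eta\le845c^2/\eta$. Part (a) then follows by optimizing $\eta$ and applying the Azuma–Hoeffding inequality to pass to the realized regret.

Fix $\bar f\in\mathcal F$ with parameters $(\bar b,\bar w,\bar w_a)$, and let $\Delta(x)=\bar f(x)-\min\bar f$. Let $\nu$ be the distribution with mass $1/2$ on action $0$ and mass $1/(4N)$ on every other action. Write $\|h\|_\nu^2=\mathbb E_\nu h^2$.

Take any $f\in\mathcal F$, and put $h=f-\bar f$ and $H=(b+w)-(\bar b+\bar w)$. By (2),

$$k\,h(a)+2\,h(a')=(k+2)H\qquad\text{for every }a.$$

Hence $H^2\le h(a)^2+h(a')^2$, and averaging over $a$ gives $|H|\le2\|h\|_\nu$. We also have $|h(a')|\le2\sqrt N\|h\|_\nu$. It follows that

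$$|h(a)|\le3|H|+\frac2k|h(a')|\le\Big(6+\frac{4\sqrt N}k\Big)\|h\|_\nu\le12c\,\|h\|_\nu. \tag{8}$$

Call $a$ *heavy* if $\bar w_a>\bar w/4$. At most three indices are heavy. If $a$ is not heavy, then $\Delta(a)\ge\Delta(0)+\bar w/2$, and so

$$\mathbb E_\nu\Delta\le\Delta(0)+\frac{\bar w}2+\frac{k\bar w}{4N}\le2\Delta(a). \tag{9}$$

Let $\mathcal V$ consist of $\nu$ and the point masses at $0$ and at the heavy indices, so that $|\mathcal V|\le5$. For $\mu\in\mathcal V$ write $\Delta_\mu=\mathbb E_\mu\Delta$. Since $f(a')\ge f(0)$, the function $f$ has a minimizer $x^*\in\{0,1,\dots,N\}$. There is some $\mu\in\mathcal V$ with

$$|h(x^*)|\le12c\,\|h\|_\mu\qquad\text{and}\qquad\Delta_\mu\le2\Delta(x^*).$$

Indeed, if $x^*$ is $0$ or heavy we take the point mass at $x^*$, and otherwise we take $\nu$ and use (8) and (9).

Given $\epsilon>0$, let $\pi$ be the mixture that gives weight $\pi_{\mu'}=\epsilon/(10(\epsilon+\Delta_{\mu'}))$ to each $\mu'\in\mathcal V$ and the remaining weight to a minimizer of $\bar f$. This distribution does not depend on $f$. It satisfies $\mathbb E_\pi\Delta\le\epsilon/2$ and $\|h\|_\mu\le\|h\|_\pi/\sqrt{\pi_\mu}$. Therefore

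$$\begin{aligned}\mathbb E_\pi f-f(x^*)&=\mathbb E_\pi\Delta-\Delta(x^*)+\mathbb E_\pi h-h(x^*)\\&\le\frac\epsilon2-\frac{\Delta_\mu}2+13c\,\|h\|_\pi\sqrt{\frac{10(\epsilon+\Delta_\mu)}\epsilon}\\&\le\epsilon+\frac{845c^2}\epsilon\|h\|_\pi^2,\end{aligned}$$

where the last step uses $\sqrt{st}\le(s+t)/2$ with $s=\epsilon+\Delta_\mu$.

Now let $g=(1+f)/2$ and $\bar g=(1+\bar f)/2$ belong to $\mathcal G$. The squared Hellinger distance at $x$ is at least $(g(x)-\bar g(x))^2=h(x)^2/4$. Thus

$$\mathbb E_\pi g-\min g\le\frac\epsilon2+\frac{1690c^2}\epsilon\,\mathbb E_\pi D_H^2.$$

Choosing $\epsilon=1690c^2/\eta$ gives $\operatorname{dec}_\eta\le845c^2/\eta$.

*Part (b).* Let $f^0$ be given by $b=0$, $w=1$ and $w_a=0$ for all $a$. It equals $0$ at the default action and $1$ elsewhere, so its range is $L=1$. Let $f^a$ be obtained from $f^0$ by setting $w_a=1$. It differs from $f^0$ only in that $f^a(a)=-1$ and $f^a(a')=1+k$, so its range is $L=k+1\le2k$.

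Fix an algorithm. Let $\rho$ be the largest ratio of its expected regret, against the best action, to $L$ over the $N+1$ constant sequences given by these functions. If $\rho>N/2$, we are done, because $N\ge(cT)^{2/3}$.

Suppose that $\rho\le N/2$. On $f^0$, the expected number of rounds with a non-default action is at most $\rho$. So there is an index $a$ such that, with probability at least $1-\rho/N\ge1/2$, the algorithm never plays $a$ or $a'$. This event has the same probability on $f^a$, because the observations agree until one of these two actions is played.

On $f^a$, the regret with respect to $a$ is always nonnegative, and it is at least $T$ on this event. Hence $2k\rho\ge T/2$, which gives $\rho\ge T/(4k)=(cT)^{2/3}/4$. ∎
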